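# The Best Possible Risk of Adaptive Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-point density estimator lets the kernel placed at an observation depend on where that observation lies. It may use one bandwidth per point, as in Abramson's square-root law, or a convex aggregation of bandwidths, as in the CAKE estimator of Ganti and Gray. We determine the smallest mean integrated squared error achievable with Gaussian kernels when this dependence is chosen optimally for the density. In dimension $d\ge5$ no density admits a rate faster than $n^{-4/(d+4)}$. The sharp constant comes from a biharmonic equation and involves no derivative of the density. For $d\le4$ this rate is beaten by an amount set by the tails. For univariate normal data the optimum is asymptotic to a constant times $n^{-4/5}(\log n)^{-3/10}$. Convex aggregation retains the rate $n^{-4/(d+4)}$ on Besov densities down to the sharp smoothness threshold $2d/(d+4)$, and can be polynomially better than every single-bandwidth function. We also find the optimal order for matrix bandwidths. For smooth densities, weights learned by a convex quadratic program attain the optimal risk, including its constant.

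## 1 Introduction

We consider the following problem. Points $X_1,\dots,X_n$ are drawn independently from a density $f\in L^2(\mathbb R^d)$, and $f$ is estimated by placing a kernel at each of them:

$$\hat f(x)=\frac1n\sum_{i=1}^n k_{X_i}(x-X_i).\tag{1}$$

Here $(k_y)_{y\in\mathbb R^d}$ is a measurable family of probability densities, which we call a *rule*. How small can the mean integrated squared error (MISE) be made?

Let $\varphi_t$ be the centred Gaussian density with covariance $tI$, so that $t$ is a squared bandwidth. We consider the infimum of the MISE over four classes of rules:

- $M_n^1$ is the infimum over *single-bandwidth rules* $k_y=\varphi_{t(y)}$.
- $M_n$ is the infimum over *CAKE rules* $k_y=\int\varphi_t\,\alpha(y,dt)$, where each $\alpha(y,\cdot)$ is a probability measure on $(0,\infty)$.
- $M_n^{\rm diag}$ is the infimum over centred Gaussian $k_y$ with diagonal covariance.
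- $M_n^{\rm sym}$ is the infimum over all rules with $k_y(z)=k_y(-z)$.

A rule may depend on $f$ and $n$, but not on the sample it smooths. This is the "ideal" estimator of the variable-bandwidth literature. By conditioning, our lower bounds also cover rules learned from an independent sample.

**Previous Work.** Sample-point estimators go back to Breiman et al. (1977). Abramson (1982) observed that $t(y)\propto1/f(y)$ cancels the leading bias term. Modified versions of his rule attain the rate $n^{-8/(d+8)}$ pointwise, and up to logarithms uniformly on sets where $f$ is bounded below (McKay, 1993; Hall et al., 1995; Giné & Sang, 2010). Jones et al. (1994) cancel further terms. The global behaviour is different. Terrell and Scott (1992) showed that for normal data the usual version of the rule, with bandwidth parameter $h$, has bias of order $(h/\log h)^2$ instead of $h^4$. Hall (1992) showed that its MISE is driven by the tails.

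These results concern particular rules. The best bandwidth function was studied numerically by Sain and Scott (1996) and Sain (2002), and adaptive bandwidths have recently been learned by pre-training (Zhang & Deng, 2026). To our knowledge the order of $M_n^1$ was not known even for the univariate normal density.

Ganti and Gray (2011) introduced per-point convex aggregation, under the name CAKE, to handle heterogeneous smoothness. Their rate theorem treats weights fixed in advance and gives the usual Hölder rate, so it does not quantify any gain from adaptation. They ask about Besov classes and about different bandwidths along different coordinates.

**Our Contributions.**

1. For $d\ge5$ we find the exact asymptotics of $M_n$ (Theorem 8). The square-root law is replaced by $t\propto u/f$, where $\Delta^2u=(f/u)^{1+d/2}$. For $d\le4$, $M_n=o(n^{-4/(d+4)})$.
2. These statements hold for Besov densities. The smoothness threshold is sharp, and convex aggregation is needed to reach it (Theorem 9).
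3. For $d\le4$ we find the exact asymptotics under light tails, including all finite normal mixtures (Theorem 11). For polynomial tails and $d\le3$ we find the exact order (Theorem 12). When $d\ge3$, no density admits Abramson's rate in MISE.
4. Under light tails, diagonal bandwidths are optimal in order among all symmetric nonnegative kernels (Theorem 13).
5. For smooth densities, a convex quadratic program learns weights with MISE at most $(1+o(1))M_n$ (Theorem 14).

| $d$ | isotropic kernels | diagonal or arbitrary symmetric kernels |
|---|---|---|
| 1 | $(\log n)^{-3/10}$ | $(\log n)^{-3/10}$ |
| 2 | $(\log n)^{-1/3}$ | $(\log n)^{-2/3}$ |
| 3 | $(\log n)^{-3/14}$ | $(\log n)^{-15/14}$ |
| 4 | $(\log\log n)^{-1/2}$ | $(\log n)^{-3/2}$ |
| $\ge5$ | $1$ | $(\log n)^{-d(d+2)/(2d+8)}$ |

Table 1: Exact order of $n^{4/(d+4)}$ times the optimal MISE for normal data.

The lower bounds rest on one observation. Smoothing is one step of a Markov chain, and small bias means that $f$ is nearly stationary. A superharmonic function detects the drift of this chain, and nonzero square-integrable superharmonic functions exist exactly when $d\ge5$. This critical dimension is classical in potential theory (Adams & Hedberg, 1996). The argument is in the spirit of Brown's (1971) link between admissibility and recurrence.

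**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, $P_tv=\varphi_t*v$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The centred ball of radius $R$ is $B_R$, and $H^l$ is the $L^2$ Sobolev space. We put $\beta=2/(d+4)$ and $I(f)=\int f^{1+d/2}$. Positive constants $c,C$ never depend on $n$ or on the competing rule.

## 2 $L_2$ Error of a Sample-Point Estimator and its Surrogate

For a rule $(k_y)$ put

$$Tg=\int g(y)k_y(\cdot-y)\,dy,\qquad b=Tf-f,\qquad V=\int f(y)\|k_y\|^2dy,\qquad J=\|b\|^2+\frac Vn .$$

If $V=\infty$ the MISE is infinite. Otherwise it equals $J-\|f+b\|^2/n$, so

$$(1-2/n)J-2\|f\|^2/n\le{\rm MISE}\le J .$$

All our rates are slower than $1/n$, so we work with $J$. Define

$$r_n(Q)=\min_{x>0}\Big\{x^2+\frac{Q}{n(8\pi x)^{d/2}}\Big\}=\Big(1+\frac4d\Big)\Big(\frac{dQ}{4(8\pi)^{d/2}n}\Big)^{4/(d+4)}.\tag{2}$$

If a family of rules has $\|b\|=\tau B/2$ and $V=(4\pi\tau)^{-d/2}W$, the best $\tau$ gives $J=r_n(B^{d/2}W)$. The classical fixed-bandwidth optimum is $r_n(\|\Delta f\|^{d/2})$.

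**Lemma 1.** *Let $\rho\ge0$ be bounded, with compact support contained in a measurable set $S$. Let $v$ be bounded with $\|v\|\le N$. Suppose that for all $t>0$*

$$v-P_tv\ge\tfrac12\rho\min(t,t_0)\ \text{ on }S,\qquad v-P_tv\ge-H\ \text{ off }S.\tag{3}$$

*Put $Q=N^{-d/2}\big(\int f\rho^{d/(d+2)}\big)^{1+d/2}$. Then every CAKE rule satisfies*

$$\sqrt J\ge\sqrt{r_n(Q)}-\frac{H\,\mathbb P(X\notin S)}N-(nt_0^{d/2})^{-1/2}.$$

*Proof.* Let $\bar t(y)=\int\min(t,t_0)\,\alpha(y,dt)$ and $x=\|b\|+H\,\mathbb P(X\notin S)/N$. We have

$$-(v,b)=\int f(y)\int(v-P_tv)(y)\,\alpha(y,dt)\,dy,$$

so (3) and Cauchy–Schwarz give $\int f\rho\bar t\le2Nx$.

Next, $\|k_y\|^2=\iint(2\pi(t+t'))^{-d/2}\alpha(y,dt)\alpha(y,dt')$. Truncating $t$ and $t'$ at $t_0$ increases the integrand by at most $t_0^{-d/2}$. Jensen's inequality then gives $\|k_y\|^2+t_0^{-d/2}\ge(4\pi\bar t(y))^{-d/2}$. By Hölder's inequality,

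$$\Big(\int f\rho^{d/(d+2)}\Big)^{1+d/2}\le\Big(\int f\rho\bar t\Big)^{d/2}\int f\,\bar t^{-d/2}.$$

Hence $V+t_0^{-d/2}\ge Q(8\pi x)^{-d/2}$, and so $r_n(Q)\le x^2+(V+t_0^{-d/2})/n$. Take square roots and apply the triangle inequality. □

Let $\Gamma_R$ be the Green function of $B_R$ with pole at $0$, extended by zero. Then $\Gamma_R=R^{2-d}\Gamma_1(\cdot/R)$ and $-\Delta\Gamma_R=\delta_0-\sigma_R$, where $\sigma_R$ is the uniform probability measure on $\partial B_R$. For $d\ge5$, let $\Gamma$ be the Newtonian kernel, so that $-\Delta\Gamma=\delta_0$.

**Lemma 2.** *Let $\rho,\chi\in C_c^\infty$ be nonnegative with $\chi=1$ on ${\rm supp}\,\rho$. Let $\epsilon>0$ and $\tilde\rho=\rho+\epsilon\chi$. There is $t_0>0$ such that the following hold.*

*(a) If $d\ge5$, then $v=\tilde\rho*\Gamma$ is in $L^2$ and satisfies (3) with $S=\mathbb R^d$.*

*(b) If $d\le4$ and $R$ is large, then $v=\tilde\rho*\Gamma_R$ satisfies (3) with $S=B_{R/3}$ and $H=CR^{2-d}$. Moreover,*

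$$\|v\|\le CR^{2-d/2}\quad(d\le3),\qquad \|v\|\le\|\tilde\rho\|_1\Big(\frac{\log R}{8\pi^2}\Big)^{1/2}+C\quad(d=4).$$

*Proof.* For (b), the heat equation gives

$$\Gamma_R-P_t\Gamma_R=\frac12\int_0^t(\varphi_r-\varphi_r*\sigma_R)\,dr .$$

The integrand is nonnegative on $B_{R/2}$, since points there are closer to $0$ than to $\partial B_R$. Its convolution with $\tilde\rho$ is therefore nonnegative on $B_{R/3}$ for large $R$. On ${\rm supp}\,\rho$ this convolution is at least $P_r\tilde\rho-CR^{-d}$, which exceeds $\rho$ for $r\le t_0$ and large $R$. This proves the first half of (3).

The function $\Gamma_1$ is nonnegative, integrable, and bounded outside $B_{1/4}$. Hence $\sup_tP_t\Gamma_1\le C$ outside $B_{1/2}$. By scaling, $\Gamma_R-P_t\Gamma_R\ge-CR^{2-d}$ everywhere, which gives the second half.

For $d\le3$ the norm bound follows from $\Gamma_1\in L^2$. For $d=4$, split $\Gamma_R$ at $|x|=1$ and use Young's inequality with $\Gamma_R(x)\le(4\pi^2|x|^2)^{-1}$.

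Part (a) follows in the same way without $\sigma_R$. There $v=O(\langle x\rangle^{2-d})$, which is square integrable. □

## 3 Bias of Adaptive Rules

The leading bias of a single-bandwidth rule is known to be $\frac12\Delta(tf)$ (Terrell & Scott, 1992; Jones et al., 1994). We need two versions of this expansion that hold in $L^2(\mathbb R^d)$.

**Lemma 3.** *Let $F\in L^1\cap H^2$. Let $w\in C^2$ have bounded derivatives of orders $0,1,2$, with $\inf w>0$. For $k_y=\varphi_{\tau w(y)}$,*

$$\big\|TF-F-\tfrac\tau2\Delta(wF)\big\|=o(\tau)\qquad(\tau\to0).$$

*Proof.* Let $m(z,x)=(e^{-zx}-1)/x$, with $m(z,0)=-z$. For $z$ in a compact subset of $(0,\infty)$, each $z$-derivative of $m$ is bounded uniformly in $x\ge0$. Multiply by a fixed cutoff in $z$ and expand in a Fourier series. On the range of $w$ this gives

$$m(z,x)=\sum_{l\in\mathbb Z}c_l(x)e^{i\omega lz},\qquad |c_l(x)|\le C(1+|l|)^{-4},$$

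with $\omega$ fixed and each $c_l$ continuous at $0$. The Fourier transform of $(TF-F)/\tau$ is

$$\tfrac12|\xi|^2\sum_lc_l(\tau|\xi|^2/2)\,\big(e^{i\omega lw}F\big)^\wedge(\xi).$$

Since $\|\Delta(e^{i\omega lw}F)\|\le C(1+l^2)$, dominated convergence applies in $L^2$. The limit is the transform of $\frac12\Delta(wF)$. □

**Lemma 4.** *Let $K\ge1$ and $N=2K+d+3$. Let $k_y$ be Gaussian with covariance ${\rm diag}(t_i(y))$, where the $t_i>0$ are smooth with derivatives of polynomial growth. Let $g$ be a Schwartz function. Suppose that $|\nabla^lg|\le F$ and $|\nabla^lt_i|\le\Lambda t_i$ for $0\le l\le N$, for functions $F$ and $\Lambda\ge1$. Then*

$$\Big\|Tg-g-\sum_{j=1}^KD_jg\Big\|\le C_{K,d}\int F\Lambda^N\max_it_i^{K+1}.$$

*Here $D_jg$ has Fourier transform $\int e^{-iy\cdot\xi}g(y)(-z)^j/j!\,dy$, with $z=\frac12\sum_it_i(y)\xi_i^2$. In particular $D_1g=\frac12\sum_i\partial_i^2(t_ig)$, and $D_jg=\Delta^j(t^jg)/(2^jj!)$ if all $t_i=t$.*

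*Proof.* Put $e_K(z)=e^{-z}-\sum_{j\le K}(-z)^j/j!$. The remainder has transform $\int e^{-iy\cdot\xi}g\,e_K(z)\,dy$. For all $z\ge0$ and $l\ge0$ we have $|z^le_K^{(l)}(z)|\le C_lz^{K+1}$. By the chain rule, the $y$-derivatives of $g\,e_K(z)$ up to order $N$ are at most $CF\Lambda^Nz^{K+1}$. Integration by parts bounds the transform by the asserted integral times $C|\xi|^{2K+2}\min(1,|\xi|^{-N})$. This factor is square integrable. □

The next lemma is the usual elimination of randomization (Dvoretzky et al., 1951).

**Lemma 5.** *Let $k^0,\dots,k^m$ be rules that are bounded and continuous as maps from $\mathbb R^d$ to $L^2$. Let $p_j(y)$ be convex weights and let $\epsilon>0$. There is a measurable selection $j(y)$ such that the rule $k_y^{j(y)}$ has bias within $\epsilon$ of that of $\sum_jp_jk^j$, and $V\le\sum_j\int fp_j\|k_y^j\|^2+\epsilon$.*

*Proof.* Partition $\mathbb R^d$ into countably many Borel cells on which all $k_y^j(\cdot-y)$ and $\|k_y^j\|^2$ oscillate by at most $\epsilon$. Divide each cell into parts of $f$-mass $\int_{\rm cell}fp_j$, and select $j$ on the $j$th part. □

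## 4 Optimal MISE of CAKE and Single-Bandwidth Rules

We need two definitions and two assumptions.

**Definition 1.** *For $d\ge5$, let*

$$Q^*(f)=\inf_u\ \|\Delta u\|^{d/2}\int f^{1+d/2}u^{-d/2},$$

*where $u$ ranges over the potentials $\Gamma*g$ with $g\in L^2$, $g\ge0$ and $g\ne0$.*

**Definition 2.** *For $d\le3$ and a bounded open set $\Omega\ni0$, let*

$${\rm cap}(\Omega)=\inf\Big\|\Delta u+\sum_j(P_{a_j}w_j-w_j)\Big\|^2 .$$

*The infimum is over finite sums with $a_j>0$, nonnegative $u,w_j\in C_c^\infty(\Omega)$, and $u(0)=1$.*

If $\Omega\subset B_{R/2}$, each function inside this norm has inner product at most $-1$ with $\Gamma_R$, by the proof of Lemma 2. Thus ${\rm cap}(\Omega)\ge\|\Gamma_R\|^{-2}>0$.

**Assumption 1 (A1).** *The density is everywhere positive and $f=f^a+f^b$. Here $f^a\in C^2\cap H^2$, and $f^b$ is a continuous, compactly supported member of a Besov space $B^s_{p,\infty}$ with $1\le p\le\infty$ and*

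$$s>\max\Big(\frac dp,\ \frac{2d}{d+4}\Big).$$

**Assumption 2 (A2).** *The density is positive and smooth, with $|\nabla^lf|\le C_l\langle x\rangle^{C_l}f$ for all $l$. Also $-\log f(x)/\psi(x)\to1$ as $|x|\to\infty$, where $\psi$ is continuous, positive off the origin, and positively homogeneous of degree $\gamma>0$.*

A2 implies A1 with $f^b=0$. Every finite mixture of nondegenerate normals satisfies A2 with $\gamma=2$. This includes the test densities of Marron and Wand (1992) used by Ganti and Gray. Under A2 we put

$$\Omega=\{\psi<1\},\qquad L=(\beta\log n)^{1/\gamma}.$$

Then, for each fixed $\lambda>0$ and $C$,

$$\inf_{\lambda L\Omega}f=n^{-\beta\lambda^\gamma+o(1)},\qquad\int_{(\lambda L\Omega)^c}\langle y\rangle^Cf\le n^{-\beta\lambda^\gamma+o(1)}.\tag{4}$$

**The sharp constant.** We first split a rough density into nonnegative layers, each of which will get its own bandwidth. The envelopes are of the kind used in one-sided approximation (Sendov & Popov, 1988).

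**Lemma 6.** *Assume A1 and let $\epsilon>0$. Then $f=F+\sum_jg_j$, where $F\in C^2\cap H^2$, $f/2\le F\le f$ and $g_j\ge0$. Moreover, there are numbers $a_j>0$ with*

$$\sum_ja_j\|\Delta g_j\|\le\epsilon,\qquad\sum_ja_j^{-d/4}\|g_j/\sqrt f\|\le\epsilon .$$

*Proof.* Expand $f^b=\sum_{l\ge0}f_l$ by levels in compactly supported wavelets of regularity greater than $\max(s,2)$. With the wavelets normalized in sup norm, the level-$l$ coefficients have $\ell^p$ norm at most $C2^{-l(s-d/p)}$ (Meyer, 1992). All $f_l$ are supported in one ball. If $p<2$, replace $(s,p)$ by $(s-d/p+d/2,\,2)$. This preserves the coefficient bound and the inequality in A1, so we may assume $p\ge2$.

Let $O_l(x,r)=\sup_{|z|\le r}|f_l(x+z)|$. Let $E_j$ be the function $\sum_{l>j}O_l(\cdot,4\cdot2^{-j})$ mollified at radius $2^{-j}$. Then

$$\sum_{l>j}O_l(\cdot,3\cdot2^{-j})\le E_j\le\sum_{l>j}O_l(\cdot,5\cdot2^{-j}).$$

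Hence $E_{j-1}\ge|f_j|+E_j$, and $g_j=f_j+E_{j-1}-E_j$ is nonnegative.

For $l>j$, each coefficient affects $O_l(\cdot,5\cdot2^{-j})$ only on a set of volume $C2^{-jd}$. That function therefore has $L^p$ norm at most $C2^{-jd/p}2^{-l(s-d/p)}$. Summing over $l$, and using the bounded support and the mollification, we get

$$\|g_j\|\le C2^{-js},\qquad\|\Delta g_j\|\le C2^{j(2-s)}.$$

Since $s>2d/(d+4)$, there is $\kappa$ with $2-s<\kappa<4s/d$. For $a_j=2^{-j\kappa}$ both series in the statement converge, because $f$ is bounded below on the ball. Keep only $j>j_0$, and put

$$F=f^a+\sum_{l\le j_0}f_l-E_{j_0}.$$

Since $s>d/p$, the sum $\sum_{j>j_0}g_j$ tends to zero uniformly as $j_0\to\infty$. A large $j_0$ gives all the claims. □

**Lemma 7.** *Assume A1 and $d\ge5$. Then $0<Q^*(f)<\infty$, and the infimum is attained at a solution $u^*$ of*

$$\Delta^2u=(f/u)^{1+d/2}.\tag{5}$$

*Moreover, $\|\Gamma*\rho\|^{-d/2}\big(\int f\rho^{d/(d+2)}\big)^{1+d/2}$ comes arbitrarily close to $Q^*(f)$ as $\rho$ ranges over the nonnegative functions in $C_c^\infty$.*

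*Proof.* Convolution with $\Gamma$ is bounded from $L^2$ to $L^{2d/(d-4)}$ and from $L^{2d/(d+4)}$ to $L^2$ (Stein, 1970). On the nonnegative $g\in L^2$ consider

$$\mathcal E(g)=\tfrac12\|g\|^2+\tfrac2d\int f^{1+d/2}(\Gamma*g)^{-d/2}.$$

It is finite at $|\Delta F|$, because $\Gamma*|\Delta F|\ge F\ge f/2$. It is strictly convex and coercive, and it is lower semicontinuous by Fatou's lemma. So it has a unique minimizer $g$, which is nonzero. The minimum of $\mathcal E$ along a ray is an increasing function of the product in Definition 1. Hence $u^*=\Gamma*g$ attains $Q^*(f)$.

Put $\rho=(f/u^*)^{1+d/2}$ and $A=\int\rho u^*=\int f\rho^{d/(d+2)}$. Stationarity under scaling gives $\|g\|^2=A$, so $Q^*(f)=A^{1+d/4}$.

Perturb $g$ in a direction $h\ge0$. Monotone convergence of the difference quotients gives $(g,h)\ge\int h\,(\Gamma*\rho)$, so $0\le\Gamma*\rho\le g$. Since also $(\Gamma*\rho,g)=A=\|g\|^2$, we obtain $\Gamma*\rho=g$. This proves (5), and shows that the last expression in the lemma equals $A^{1+d/4}$ at this $\rho$. Approximate $\rho$ by $\min(\rho,R)\mathbf 1_{B_R}$ and mollify to obtain the claim for $C_c^\infty$. □

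**Theorem 8.** *Assume A1.*

*(a) If $d\ge5$, then $M_n\sim r_n(Q^*(f))$.*

*(b) If $d\le4$, then $M_n=o(n^{-4/(d+4)})$.*

*If $f^b=0$, both statements also hold for $M_n^1$.*

*Proof.* For the lower bound in (a), take $\rho$ from Lemma 7 and apply Lemmas 2(a) and 1. Let $n\to\infty$, then $\epsilon\to0$, and then optimize over $\rho$.

For the upper bounds, fix $\epsilon$ and the decomposition of Lemma 6. Fix $\delta>0$ and a nonnegative $u\in C_c^\infty$, and use the rule

$$k_y=\frac{F(y)}{f(y)}\,\varphi_{\tau(u(y)/F(y)+\delta)}+\sum_j\frac{g_j(y)}{f(y)}\,\varphi_{\tau a_j}.$$

If $f^b=0$ we take $F=f$, and this is a single-bandwidth rule. Lemma 3 and the bound $\|P_tg-g\|\le\frac t2\|\Delta g\|$ give

$$\|b\|\le\tfrac\tau2\big(\|\Delta u\|+\delta\|\Delta F\|+\epsilon+o(1)\big).$$

Minkowski's inequality and $F\le f$ give

$$\sqrt V\le(4\pi\tau)^{-d/4}\Big[\Big(\int f\,(u/f+\delta)^{-d/2}\Big)^{1/2}+\epsilon\Big].$$

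Optimize $\tau$ using (2). It remains to choose $u$. The last integrand is at most $\delta^{-d/2}f$, so the integral converges whenever $u$ converges almost everywhere.

For $d\ge5$, let $u\to u^*$ almost everywhere with $\Delta u\to\Delta u^*$ in $L^2$. To get such a sequence, approximate $-\Delta u^*$ by nonnegative test functions and cut off their potentials at a large radius $R$. The cutoff changes the Laplacian by $O(R^{-d/2})$ in norm. Now let $\delta\to0$ and then $\epsilon\to0$.

For $d\le4$, let $u\to1$ pointwise with $\|\Delta u\|\to0$. For $d\le3$, dilates of a fixed cutoff do this. For $d=4$, take $u=\zeta(\log|x|/\log R)$, where $\zeta\ge0$ is smooth, equals $1$ near $(-\infty,0]$, and vanishes near $[1,\infty)$. Polar coordinates give

$$\|\Delta u\|^2=\frac{8\pi^2}{\log R}\Big(\int\zeta'^2+o(1)\Big).\tag{6}$$

The limit of the integral in the bound on $V$ is at most $I(f)$. This is finite, because $f\le2F$ and $F\in L^1\cap H^2\subset L^1\cap L^3$. Letting $\delta\to0$ and then $\epsilon\to0$ proves (b). □

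The functional $Q^*$ is increasing in $f$ and contains no derivative of $f$. Taking $u=\Gamma*\mathbf 1_{B_1}$ shows that $Q^*(f)\le C_dB^{1+d/2}$ whenever $f\le B\langle x\rangle^{-d}$. The fixed-bandwidth constant $\|\Delta f\|^{d/2}$ is unbounded over such densities. In this precise sense, optimal adaptation removes the cost of heterogeneous smoothness.

**What convex aggregation adds.** Let $\chi\in C_c^\infty$ be even, nonnegative and nonzero. For $s>0$ and small $\epsilon>0$,

$$f_s(x)=\varphi_1(x)+\epsilon\chi(x)\sum_{j\ge1}2^{-js}\sin(2^jx_1)$$

is a positive density whose second term lies in $B^s_{\infty,\infty}$.

**Theorem 9.** *For the density $f_s$,*

$$M_n^1\ge cn^{-2s/(d+s)}\quad\text{if }s<d,\qquad M_n\ge cn^{-2s/d}\quad\text{if }s<d/2.$$

*Hence the threshold $2d/(d+4)$ in A1 cannot be lowered. For $2d/(d+4)<s<2d/(d+2)$, the ratio $M_n^1/M_n$ grows at least as a power of $n$.*

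*Proof.* For a single-bandwidth rule, $\hat k_y(\xi)=e^{-t(y)|\xi|^2/2}\le C\|k_y\|^2|\xi|^{-d}$. For a CAKE rule, $\hat k_y$ is positive and radially decreasing, so Plancherel's identity gives $\hat k_y(\xi)^2\le C\|k_y\|^2|\xi|^{-d}$. Therefore

$$|(Tf_s)^\wedge(\xi)|\le C(V|\xi|^{-d})^a,$$

with $a=1$ in the first case and $a=1/2$ in the second.

For all large $j$, the transform of $f_s$ has modulus at least $c2^{-js}$ on a ball of fixed radius around $(2^j,0,\dots,0)$. Since $s<ad$, we can choose $2^j\asymp(1+V)^{a/(ad-s)}$ so that $|(Tf_s)^\wedge|$ is at most half of this on that ball. Thus $\|b\|^2\ge c(1+V)^{-2sa/(ad-s)}$. Adding $V/n$ and minimizing over $V$ gives both bounds. The last two claims follow by comparison with Theorem 8. □

For example, when $d=1$ and $s=1/2$ the best CAKE rule has risk $o(n^{-4/5})$. Every single-bandwidth rule has risk at least $cn^{-2/3}$.

**Light tails.** The next lemma converts a variational problem into a rule.

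**Lemma 10.** *Assume A2, fix $\lambda,\delta\in(0,1)$, and let $cn^{-\beta}\le\tau\le L^Cn^{-\beta}$. Let $U_1,\dots,U_d$ and a fixed number of functions $W_j$ be smooth, nonnegative and supported in $\lambda L\Omega$. Suppose that they and each of their derivatives are bounded by a power of $L$. Let $a_j\ge1$. Then there is a diagonal Gaussian rule with*

$$\Big\|b-\frac\tau2\Big(\sum_i\partial_i^2U_i+\sum_j(P_{a_j}W_j-W_j)\Big)\Big\|\le C\tau L^{-d-2},$$

$$V\le(4\pi\tau)^{-d/2}\Big(\int_{|y|\le L^\delta}f^{1+d/2}\prod_iU_i^{-1/2}+o(1)\Big).$$

*It is a single-bandwidth rule if the $U_i$ are equal.*

*Proof.* Let $\theta=\inf_{\lambda L\Omega}f$. By (4), $\tau/\theta\le n^{-\eta}$ for some $\eta>0$ and all large $n$. Splitting the integral at $L\Omega$ shows that $\int\langle y\rangle^Cf/(f+\theta)$ is bounded by a power of $L$ for each $C$. With A2 this gives $\|\Delta(f/(f+\theta))\|\le L^{C_0}$ for some $C_0$. Put $q=C_0+d+2$ and

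$$t_i=\tau\Big(\frac{U_i}f+\frac{L^{-q}}{f+\theta}\Big),\qquad p_j=\frac{\tau W_j}{2f},\qquad g=f-\frac\tau2\sum_jW_j .$$

The $p_j$ tend to zero uniformly. At $y$, give weight $p_j(y)$ to $\varphi_{a_j}$ and the remaining weight to the Gaussian with covariance ${\rm diag}(t_i(y))$. If $T_0$ is the operator of this last family, the bias is

$$T_0g-g+\frac\tau2\sum_j(P_{a_j}W_j-W_j).$$

Since $f\ge\theta$ on the supports of the $U_i$ and $W_j$, we have $t_i\le L^C\tau/(f+\theta)$. Lemma 4 applies with $K=1$, $\Lambda=(L\langle y\rangle)^C$ and $F=\Lambda f$. Its remainder is at most

$$L^C\tau^2\int\frac{\langle y\rangle^Cf}{(f+\theta)^2}\le\frac{L^{C'}\tau^2}\theta=O(\tau n^{-\eta/2}).$$

Replacing $D_1g$ by $D_1f$ causes an error of the same order. Finally,

$$D_1f=\frac\tau2\sum_i\partial_i^2U_i+\frac\tau2L^{-q}\Delta\frac f{f+\theta},$$

which proves the bias bound for the mixture.

For the variance, use $t_i\ge\tau U_i/f$ on $|y|\le L^\delta$. Elsewhere use $t_i\ge c\tau L^{-q}$, and note that $\mathbb P(|X|>L^\delta)$ decays faster than every power of $L$. The kernels $\varphi_{a_j}$ have squared norm at most $1$. Lemma 5 now replaces the mixture by a selection satisfying both bounds. □

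**Theorem 11.** *Assume A2 and $d\le4$. Put $c_n={\rm cap}(\Omega)L^{d-4}$ if $d\le3$, and $c_n=8\pi^2/\log L$ if $d=4$. Then*

$$M_n\sim M_n^1\sim r_n\big(I(f)\,c_n^{d/4}\big).$$

*Proof. Upper bound.* For $d\le3$, take nearly optimal $u,w_j,a_j$ in Definition 2. Their supports lie in $\lambda\Omega$ for some $\lambda<1$. Apply Lemma 10 with $U_i=u(\cdot/L)$, $W_j=L^{-2}w_j(\cdot/L)$, variances $L^2a_j$, and $\delta=1/2$.

For $d=4$, let each $U_i$ be the function in (6) with $R=L$ and $\int\zeta'^2$ close to $1$. Use no $W_j$, and take $\delta$ so small that $U_i=1$ on $B_{L^\delta}$.

In both cases, for any given $\epsilon>0$ we obtain

$$\|b\|\le(1+\epsilon)\tfrac\tau2\sqrt{c_n},\qquad V\le(4\pi\tau)^{-d/2}(I(f)+o(1)).$$

The optimal $\tau\asymp(nc_n)^{-\beta}$ is in the permitted range, and (2) gives the bound.

*Lower bound.* Fix a probability density $\rho\in C_c^\infty$. By truncating $f^{1+d/2}/I(f)$, we can make $(\int f\rho^{d/(d+2)})^{1+d/2}$ arbitrarily close to $I(f)$. For $d=4$, apply Lemmas 2(b) and 1 with $R$ a large multiple of $L$. The error terms are negligible by (4).

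Let $d\le3$. The functions inside the norm in Definition 2 form a convex set. Let $b_0$ be the element of least norm in its closure, and put $v_0=-b_0/{\rm cap}(\Omega)$. Then $\|v_0\|={\rm cap}(\Omega)^{-1/2}$, and every member of the set has inner product at most $-1$ with $v_0$. Scaling the test functions gives

$$(v_0-P_tv_0,w)\ge0,\qquad-(v_0,\Delta u)\ge u(0)\tag{7}$$

for all $t>0$ and all nonnegative $u,w\in C_c^\infty(\Omega)$.

Fix $\epsilon\in(0,1)$, and put $L'=(1+2\epsilon)L$, $S=(1+\epsilon)L\Omega$ and

$$v_1=\rho*\big(L'^{\,2-d}v_0(\cdot/L')\big).$$

For large $n$ we have $S-{\rm supp}\,\rho\subset L'\Omega$. So (7) gives $v_1\ge P_tv_1$ and $-\Delta v_1\ge\rho$ on $S$. Young's inequality gives

$$\|v_1\|\le L'^{\,2-d/2}\|v_0\|,\qquad\|v_1\|_\infty+\|\Delta^2v_1\|_\infty\le CL^2 .$$

By Taylor's formula in $t$, it follows that $v_1-P_tv_1\ge\frac12\rho t-CL^2t^2$ on $S$.

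Apply Lemma 2(b) to a test function equal to $1$ on ${\rm supp}\,\rho$, with $R$ a multiple of $L$ such that $2L\Omega\subset B_{R/3}$. This yields $v_2$ with $\|v_2\|\le CL^{2-d/2}$ and $v_2\ge P_tv_2$ on $S$. On ${\rm supp}\,\rho$ it satisfies $v_2-P_tv_2\ge\frac12\min(t,t_1)$ for a constant $t_1$.

Let $v=v_1+\epsilon v_2$ and $t_2=c\epsilon L^{-2}$ with $c$ small. On ${\rm supp}\,\rho$, the difference $v-P_tv$ is at least $\frac12\rho t$ for $t\le t_2$, and at least $\epsilon t_2/2$ for $t>t_2$. Hence (3) holds with

$$t_0=c\epsilon^2L^{-2},\qquad H=CL^2,\qquad N=(1+C\epsilon)c_n^{-1/2}.$$

By (4), both error terms in Lemma 1 are smaller than $n^{-\beta}$ by a power of $n$, so they are negligible. Let $\epsilon\to0$ and optimize over $\rho$. □

For the standard normal density in four dimensions, the theorem gives

$$M_n\sim\frac1{12\pi^2\sqrt{n\log\log n}}.$$

**Polynomial tails.** The following lower bounds require no smoothness.

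**Theorem 12.** *(a) Every density $f\in L^2$ has $M_n\ge cn^{-4/(d+4)}$ if $d\ge5$, and $M_n\ge c(n\log n)^{-1/2}$ if $d=4$, for large $n$.*

*(b) Let $d\le3$, $\nu\ge0$ and $\nu>2-d$. If $\mathbb P(|X|>r)\le Cr^{-\nu}$, then for large $n$*

$$M_n\ge c\,n^{-\frac{4\nu+2d}{(d+4)\nu+d^2}}.$$

*(c) In (b), suppose that $\nu>0$, $f\asymp\langle x\rangle^{-\nu-d}$, and $|\nabla^lf|\le C_lf\langle x\rangle^{-l}$ for all $l$, as for Student's density with $\nu$ degrees of freedom. Then $M_n$ and $M_n^1$ both have exactly this order.*

*Proof.* Fix a nonnegative $\rho\in C_c^\infty$ with $\int f\rho>0$, and apply Lemmas 1 and 2. This gives (a), taking $R=n$ when $d=4$. For $d\le3$ it gives

$$\sqrt J\ge cn^{-\beta}R^{-d(4-d)/(2d+8)}-CR^{-\nu-d/2}-Cn^{-1/2}.$$

Taking $R$ to be a large multiple of $n^{2/((d+4)\nu+d^2)}$ proves (b). The last term is negligible because $\nu>2-d$.

For (c) we correct a clipped square-root law iteratively, following the idea of Jones et al. (1994). Let $a=\nu+d>2$. For large $R$ and a small constant $\kappa\le1$, put

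$$\tau=\kappa R^{2-a},\qquad t^{(0)}=\frac\tau{f+R^{-a}},\qquad\sigma=\frac{t^{(0)}}{\langle y\rangle^2}\asymp\kappa\min\Big\{\Big(\frac{\langle y\rangle}R\Big)^{a-2},\Big(\frac R{\langle y\rangle}\Big)^2\Big\}.$$

Fix $K\ge2$ with $(K+1)(a-2)>a-d/2$, and define

$$t^{(l+1)}=t^{(0)}-\frac1f\sum_{j=2}^K\frac{\Delta^{j-1}\big((t^{(l)})^jf\big)}{2^{j-1}j!}.$$

Write $g\in\mathcal S(F)$ if $|\nabla^lg|\le C_lF\langle y\rangle^{-l}$ for all $l$, uniformly in $R$ and $\kappa$. Leibniz's rule and induction give

$$t^{(l)}\in\mathcal S(t^{(0)}),\qquad t^{(l+1)}-t^{(l)}\in\mathcal S(t^{(0)}\sigma^{l+1}).$$

Use the bandwidth function $t=t^{(K)}$. For small $\kappa$ we have $t\ge t^{(0)}/2$, so $V\le C\tau^{-d/2}$. By construction,

$$\sum_{j=1}^KD_jf=\tfrac12\Delta(ft^{(0)})+\tfrac12\Delta\big(f(t^{(K)}-t^{(K+1)})\big).$$

The first term is at most $C\tau\langle y\rangle^{-2}\min(\langle y\rangle/R,\,R/\langle y\rangle)^a$ in modulus, so its norm is $O(R^{d/2-a})$. The second is at most $Cf\sigma^{K+1}$, which has norm of the same order by the choice of $K$.

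Split $f$ by a smooth partition of unity into pieces on the dyadic shells $\langle y\rangle\asymp r$. Apply Lemma 4 to each piece after rescaling by $r$. Its remainder is at most $Cr^{d/2-a}\sup_{\langle y\rangle\asymp r}\sigma^{K+1}$. These bounds decay geometrically on both sides of $r\asymp R$, so their sum is $O(R^{d/2-a})$. Therefore

$$J\le C\big(R^{-2\nu-d}+R^{(a-2)d/2}/n\big).$$

Take $R=n^{2/((d+4)\nu+d^2)}$. □

In particular, CAKE and single-bandwidth rules cannot reach Abramson's rate $n^{-8/(d+8)}$ for any density when $d\ge3$. They cannot reach it for $\nu>1$ when $d=2$, or for $\nu>5/2$ when $d=1$.

**Different bandwidths along different coordinates.** Anisotropic kernels improve on $n^{-4/(d+4)}$ in every dimension, but under light tails only by a power of $\log n$.

**Theorem 13.** *Under A2, in every dimension,*

$$M_n^{\rm sym}\asymp M_n^{\rm diag}\asymp n^{-4/(d+4)}L^{-d(d+2)/(d+4)}.$$

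*Proof. Lower bound.* Let $v(x)=(R-\langle x\rangle)_+$, where $R$ is a multiple of $L$ so large that $\mathbb P(\langle X\rangle>R/3)\le1/n$. For $\langle y\rangle\le R/3$, consider

$$2v(y)-v(y+z)-v(y-z).$$

If one of $v(y\pm z)$ vanishes, this is at least $R/3$. Otherwise it equals $\langle y+z\rangle+\langle y-z\rangle-2\langle y\rangle$. That is nonnegative by convexity, and at least $c\min(|z|^2,1)$ if $|y|\le1$.

Put $m(y)=\int\min(|z|^2,1)k_y(z)\,dz$. Pairing $b$ with $v$ and using the symmetry of $k_y$ gives

$$\int_{B_1}fm\le CR^{1+d/2}(\|b\|+1/n).$$

If $m(y)<1/2$, then $k_y$ puts mass at least $1/2$ on the ball of radius $\sqrt{2m(y)}$. Cauchy–Schwarz therefore gives $\|k_y\|^2\ge c\,m(y)^{-d/2}-C$ for all $y$. By Jensen's inequality,

$$V+C\ge c\big(R^{1+d/2}(\|b\|+1/n)\big)^{-d/2}.$$

Now (2) gives the lower bound.

*Upper bound.* We construct finite positive measures $\mu_1,\dots,\mu_d$ on $(-1,1)^d$ with $\sum_i\partial_i^2\mu_i\in C_c^\infty$. Let $\chi\in C_c^\infty(-1,1)$ be nonnegative and equal to $1$ on $[-\frac12,\frac12]$. Start with $\mu_1=\chi(x_1)\otimes\delta_0$, where $\delta_0$ acts on the remaining coordinates. Suppose that

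$$\sum_{i\le j}\partial_i^2\mu_i=\Psi_j(x_1,\dots,x_j)\otimes\delta_0,\qquad\Psi_j\in C_c^\infty((-1,1)^j).$$

Put

$$\mu_{j+1}=\Big(A(x_1,\dots,x_{j+1})-\tfrac12\Psi_j\,|x_{j+1}|\chi(x_{j+1})\Big)\otimes\delta_0,$$

with $A\in C_c^\infty((-1,1)^{j+1})$ large enough to make this nonnegative. Since $(\frac12|x|\chi)''$ is $\delta_0$ plus a test function, the hypothesis holds for $j+1$.

Add the constructions obtained by cyclically permuting the coordinates. Each $\mu_i$ then dominates length measure on the segment $[-\frac12,\frac12]$ of the $i$th axis.

Let $\ell=cL$ with $c$ small. Let $\mu_i^\ell$ be $\ell$ times the image of $\mu_i$ under $x\mapsto\ell x$. Put $U_i=\omega*\mu_i^\ell$, where $\omega(x)=\langle x\rangle^{-d-1}\prod_i\chi(x_i/\ell)$. These functions satisfy the hypotheses of Lemma 10. Since $\|\omega\|_1\le C$,

$$\Big\|\sum_i\partial_i^2U_i\Big\|\le CL^{-1-d/2},\qquad U_i(y)\ge c\langle y\rangle^{-d-1}\quad(|y|\le L^{1/2}).$$

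Lemma 10 gives $J\le C(\tau^2L^{-d-2}+\tau^{-d/2}/n)$. Take $\tau=(L^{d+2}/n)^\beta$. □

## 5 Learning the Weights

We now show that for smooth densities the optimum can be reached without knowing $f$. Like Ganti and Gray, we solve a quadratic program over a product of simplices. Our objective is a plug-in risk, as in smoothed cross-validation (Hall et al., 1992), and we use cross-fitting (see Newey & Robins, 2018).

The base kernels are the $\varphi_t$ with $t$ in a geometric grid of ratio $1+1/n$, running from $t_{\min}=n^{-\beta}/\log n$ to the first value above $n$. Tile $[-n^2,n^2]^d$ by cubes of side $n^{-2}$, and treat its complement as one more cell. Let $\mathcal A_n$ be the set of CAKE rules on these base kernels whose weights are constant on each cell. For $g\ge0$ put

$$J(\alpha,g)=\|T_\alpha g-g\|^2+\frac1n\int g(y)\|k_y\|^2dy .$$

This is a convex quadratic function of polynomially many weights, for fixed $d$.

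For simplicity let $3$ divide $n$, and split the sample into three equal folds, indexed modulo $3$.

1. From fold $l$ compute a pilot $\tilde f_l$, the positive part of a kernel estimate with bandwidth $n^{-1/(d+6)}$. Its kernel is bounded and compactly supported, integrates to one, and has vanishing moments of orders one and two.
2. Let $\hat\alpha_l$ be the least-norm minimizer of $J(\cdot,\tilde f_l)$ over $\mathcal A_n$.
3. Form (1), smoothing the points of fold $l$ with $\hat\alpha_{l+1}$.

**Theorem 14.** *Suppose that A2 holds, or that $d\ge5$ and $f\in C^2\cap H^3$ is positive with $\mathbb E|X|<\infty$. Then this estimator satisfies*

$$\mathbb E\|\hat f-f\|^2\le(1+o(1))M_n .$$

*Proof. Discretization.* Let $\alpha^*$ minimize $J(\cdot,f)$ over $\mathcal A_n$, with value $J^*$ and bias $b^*$. We first show that $J^*\le(1+o(1))M_n$.

The nearly optimal rules of Theorem 8 with $F=f$, and those of Theorem 11, use only variances in $[cn^{-\beta},n]$. For the latter, note that $U_i\ge1/2$ on $B_{L^\delta}$, while $f+\theta\le L^{-q}$ outside it. Round these variances up to the grid, and then average the weights over each cell with respect to $f$. Neither step increases $V$, the second by convexity.

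For large $n$ and $t\ge t_{\min}$,

$$\|\varphi_t\|+t\|\partial_t\varphi_t\|\le Cn^{1/2},\qquad\|\nabla\varphi_t\|\le Cn^{3/2}.$$

The outer cell has probability $O(n^{-2})$. So the two steps change the bias by $O(n^{-1/2})$, which proves the claim.

*Plug-in error.* For every CAKE rule, $|(T_\alpha g,v)|\le\int|g|\sup_tP_t|v|$. The maximal theorem $\|\sup_tP_t|v|\|\le C\|v\|$ (Stein, 1970) gives $\|T_\alpha g\|\le C\|g\|$, uniformly in $\alpha$. Hence, uniformly on $\mathcal A_n$,

$$\Big|\sqrt{J(\alpha,f)}-\sqrt{J(\alpha,\tilde f_l)}\Big|\le\eta_l:=C\|\tilde f_l-f\|+\Big(\frac{\|\tilde f_l-f\|_1}{nt_{\min}^{d/2}}\Big)^{1/2}.$$

Since $f\in H^3$, the usual bias and variance bounds give $\mathbb E\|\tilde f_l-f\|^2\le Cn^{-6/(d+6)}$. Splitting the integral at radius $R$ gives

$$\mathbb E\|\tilde f_l-f\|_1\le CR^{d/2}n^{-3/(d+6)}+C/R,$$

which is polynomially small for a suitable $R$. Since $M_n\ge n^{-4/(d+4)-o(1)}$, we get $\mathbb E\eta_l^2=o(M_n)$.

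Let $Z_l=J(\hat\alpha_l,f)-J^*$. Then $Z_l\le4\eta_l\sqrt{J^*}+4\eta_l^2$, so $\mathbb EZ_l=o(M_n)$. The bias is affine in $\alpha$ and $V$ is convex, so the optimality of $\alpha^*$ also gives

$$\|b(\hat\alpha_l)-b^*\|^2\le Z_l.\tag{8}$$

*Combining the folds.* Write

$$\hat f-f=b^*+\sum_l\xi_l+\frac13\sum_l\big(b(\hat\alpha_l)-b^*\big),$$

where $\xi_l$ is the contribution of fold $l$, centred conditionally on the other folds. The term $\xi_{l+1}$ does not depend on fold $l$, so the three $\xi_l$ are orthogonal in mean square. Thus

$$\mathbb E\Big\|b^*+\sum_l\xi_l\Big\|^2\le\|b^*\|^2+\frac{\mathbb EV(\hat\alpha_1)}n .$$

By (8), $(\|b^*\|^2+V(\hat\alpha_1)/n)^{1/2}\le\sqrt{J^*}+2\sqrt{Z_1}$. Using (8) once more,

$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\le\sqrt{J^*}+3\sqrt{\mathbb EZ_1}\le(1+o(1))\sqrt{M_n}.\qquad\square$$

## 6 Conclusions

We have determined how much can be gained by letting a Gaussian kernel depend on the location of its observation. With isotropic kernels the gain over the classical rate is a constant above dimension four, and is governed by the tails up to dimension four. For the smooth densities with sharp constants in Theorems 8 and 11, per-point convex aggregation has the same first-order risk as the best single-bandwidth function, and it turns the search for that optimum into a convex problem. For rough densities it can be polynomially better.

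The results have three limits. The lower bounds do not cover weights fitted to the points being smoothed, as in the original CAKE program. The rules for rough densities use knowledge of $f$, and our learning theorem covers only smooth densities. Finally, the results are asymptotic, and the program of Section 5 is too large for practical use. Solving (5) for a pilot density may give a practical bandwidth selector.

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Annals of Statistics*, 10.

Adams, D. R., & Hedberg, L. I. (1996). *Function spaces and potential theory*. Springer.

Breiman, L., Meisel, W., & Purcell, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics*, 19.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42.

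Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22.

Ganti, R., & Gray, A. (2011). CAKE: Convex adaptive kernel density estimation. *AISTATS*.

Giné, E., & Sang, H. (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. arXiv:1007.4350.

Hall, P. (1992). On global properties of variable bandwidth density estimators. *Annals of Statistics*, 20, 762–778.

Hall, P., Hu, T. C., & Marron, J. S. (1995). Improved variable window kernel estimates of probability densities. *Annals of Statistics*, 23.

Hall, P., Marron, J. S., & Park, B. U. (1992). Smoothed cross-validation. *Probability Theory and Related Fields*, 92.

Jones, M. C., McKay, I. J., & Hu, T. C. (1994). Variable location and scale kernel density estimation. *Annals of the Institute of Statistical Mathematics*, 46.

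Marron, J. S., & Wand, M. P. (1992). Exact mean integrated squared error. *Annals of Statistics*, 20, 712–736.

McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canadian Journal of Statistics*, 21.

Meyer, Y. (1992). *Wavelets and operators*. Cambridge University Press.

Newey, W. K., & Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Sain, S. R. (2002). Multivariate locally adaptive density estimation. *Computational Statistics & Data Analysis*, 39.

Sain, S. R., & Scott, D. W. (1996). On locally adaptive density estimation. *JASA*, 91.

Sendov, B., & Popov, V. A. (1988). *The averaged moduli of smoothness*. Wiley.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton University Press.

Terrell, G. R., & Scott, D. W. (1992). Variable kernel density estimation. *Annals of Statistics*, 20, 1236–1265.

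Zhang, R., & Deng, K. (2026). Adaptive kernel density estimation with pre-training. arXiv:2605.13092.
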